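# A SHORT PROOF OF THE OPTIMALITY OF RANDOMIZED TRUNK RESERVATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider admission control for a finite-capacity Markovian queue with several Poisson streams of customers. The departure rate depends only on the number of customers present and is nondecreasing in that number. Admissions earn positive rewards, rejections incur nonnegative penalties, and the average reward is maximized under a bound on the average penalty. Fan-Orzechowski and Feinberg showed that every 1-randomized stationary optimal policy is a randomized trunk reservation policy whose thresholds are ordered by the Lagrangian rewards. (A threshold must be allowed to exclude a customer type altogether.) We derive this theorem from linear programming duality and one induction on the number of customers. No structural result for the unconstrained problem is used.

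*Keywords:* Admission control; trunk reservation; birth-and-death process; linear programming; complementary slackness

2020 Mathematics Subject Classification: Primary 60K25; Secondary 90C40; 90C05

## 1. Introduction

This paper gives a short proof of the main theorem of Fan-Orzechowski and Feinberg [2]. The theorem concerns a queue with room for $N$ customers, fed by $m$ Poisson streams, whose departure rate is a nondecreasing function of the number of customers present. A type-$i$ customer brings a reward $r_i>0$ if admitted and costs $c_i\ge 0$ otherwise. The controller seeks the largest average reward compatible with a given bound on the average cost.

Let $\phi(n,i)$ be the probability of admitting a type-$i$ customer who finds $n$ customers present, and write $t^+=\max\{t,0\}$. We say that $\phi$ has *thresholds* $M_1,\dots,M_m\in[-1,N-1]$ if

$$\phi(n,i)=\min\{1,(M_i+1-n)^+\},\qquad n=0,\dots,N-1,\quad i=1,\dots,m. \tag{1.1}$$

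Thus, type $i$ is admitted when $n\le\lfloor M_i\rfloor$, is admitted with probability $M_i-\lfloor M_i\rfloor$ when $n=\lfloor M_i\rfloor+1$, and is rejected for larger $n$. Such a policy is a *randomized trunk reservation policy* if some threshold equals $N-1$ and at most one threshold is fractional. It is *consistent* with a vector $r'$ if $M_i\ge M_j$ whenever $r'_i>r'_j$.

These are the definitions of [2], with one correction. The range printed there is $0\le M_i\le N-1$, which forces every type to be admitted to an empty system. With that range the theorem is false (Example 4.1 below), and Examples 3.2 and 6.1 of [2] themselves use policies that never admit one of the types.

Theorem 2.3 of [2] states that an optimal stationary policy that randomizes at no more than one pair $(n,i)$ is a randomized trunk reservation policy consistent with $r'_i=r_i+uc_i$. Here $u$ is the multiplier of the cost constraint in an arbitrary optimal dual solution of the associated linear program (LP). We prove this statement as part of Theorem 2.2.

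Trunk reservation was shown to be optimal for an unconstrained loss system by Miller [12]; see also Lippman [9]. Feinberg and Reiman [5] added a bound on the blocking probability of the most profitable type. The result of [2] was extended to several constraints in [3], and Feinberg and Yang [6] treated a model with holding costs.

The proof in [2] takes the structure theorem of [5] as its starting point. It extends that theorem to equal rewards by merging types, and uses a perturbation to show that no state is transient. It then writes the optimal LP solution as a convex combination of two nonrandomized solutions and applies Lagrangian relaxation. The other standard approach combines Lagrangian relaxation, as in Beutler and Ross [1], with concavity of the relative value function, usually obtained by value iteration and a passage to the limit. To describe *every* optimal policy in that way, one must also prove that the concavity is strict and that no optimal policy has transient states.

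We work directly with the dual solution that defines $u$. Its other coordinates include a price $d_n$ for an admission in state $n$. A single chain of inequalities, (4.3), shows at once that the prices increase strictly, that a type with the largest $r'_i$ is admitted whenever there is room, and that no state is transient. The only outside facts needed are the steady-state description of a finite birth-and-death process and textbook linear programming.

The ingredients are classical. The LP approach to average rewards goes back to Manne [11]. With equality, (4.1) is the usual optimality equation, written for the differences of the relative value function. Monotonicity of these differences underlies [9], [12], and the pricing results of Low [10]. Analyzing the optimality equation as a recursion in the state is also a known device; see, e.g. George and Harrison [7] and Krishnan *et al.* [8]. Our contribution is to run this recursion on the dual *inequalities* of the constrained problem, so that each step establishes the equality needed for the next.

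Section 2 contains the model and the statements. Section 3 relates policies to the LP, and Section 4 proves the theorems. Appendix A records the LP facts that we use.

## 2. Problem formulation and main results

Let $N,m\ge1$. Customers of types $i=1,\dots,m$ arrive in independent Poisson streams with rates $\lambda_i>0$. With $n$ customers present, departures occur at rate $\mu_n$, where

$$0=\mu_0<\mu_1\le\dots\le\mu_N .$$

An admitted type-$i$ customer earns $r_i>0$. A type-$i$ customer who is rejected, or who finds the system full, costs $c_i\ge0$. The rewards need not be ordered or distinct. These assumptions are those of [2], and they hold throughout the paper.

By a *policy* we mean a randomized stationary policy, that is, an array of admission probabilities $\phi(n,i)$, $n=0,\dots,N-1$, $i=1,\dots,m$. It is *$k$-randomized* if at most $k$ of its entries lie in $(0,1)$.

Under $\phi$, the number of customers is a birth-and-death process that can reach $0$ from every state. For any initial state, its limiting distribution $P^\phi$ is the unique solution of

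$$\mu_{n+1}P_{n+1}=P_n\sum_{i}\lambda_i\phi(n,i)\quad(0\le n<N),\qquad \sum_{n=0}^N P_n=1. \tag{2.1}$$

Put $x^\phi(n,i)=\phi(n,i)P^\phi_n$. In state $n<N$, type-$i$ customers are admitted at rate $\lambda_i\phi(n,i)$. The average reward and cost per unit time are therefore

$$W(\phi)=\sum_i\lambda_ir_i\sum_{n<N}x^\phi(n,i),\qquad C(\phi)=\sum_i\lambda_ic_i\Big(1-\sum_{n<N}x^\phi(n,i)\Big). \tag{2.2}$$

For a given $G\in\mathbb R$, the problem is to

$$\text{maximize } W(\phi)\ \text{ subject to }\ C(\phi)\le G. \tag{2.3}$$

This is problem (2.1) of [2]. History-dependent strategies do no better [4], but we do not need this fact.

The LP of [2] has real variables $x(n,i)$ and $P_0,\dots,P_N$. We list our names for the dual variables in brackets.

$$\text{maximize }\sum_i\lambda_ir_i\sum_{n<N}x(n,i)\quad\text{subject to} \tag{2.4}$$

$$\sum_i\lambda_ic_i\Big(1-\sum_{n<N}x(n,i)\Big)\le G,\qquad [u] \tag{2.5}$$

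$$\sum_i\lambda_ix(n,i)-\mu_{n+1}P_{n+1}=0\quad(0\le n<N),\qquad [d_n] \tag{2.6}$$

$$\sum_{n=0}^NP_n=1,\qquad [g] \tag{2.7}$$

$$0\le x(n,i)\le P_n\quad(0\le n<N,\ 1\le i\le m).\qquad [z(n,i),\ w(n,i)] \tag{2.8}$$

In (2.8), $z$ belongs to the lower bound and $w$ to the upper bound.

**Lemma 2.1.** (i) *The solutions of (2.6)–(2.8) are exactly the pairs $(x^\phi,P^\phi)$. Hence, $\phi$ is optimal for (2.3) if and only if $(x^\phi,P^\phi)$ is optimal for the LP.*

(ii) *Every policy $\phi$ satisfies $P_0^\phi>0$ and $W(\phi)<\sum_i\lambda_ir_i$.*

The dual LP has variables $u,w,z\ge0$ and unrestricted variables $g,d_0,\dots,d_{N-1}$. It has one equation for each $x(n,i)$ and one for each $P_n$. With the conventions $d_{-1}=0$ and $w(N,i)=0$, it reads

$$\text{minimize }\ g+u\Big(G-\sum_i\lambda_ic_i\Big)\quad\text{subject to} \tag{2.9}$$

$$w(n,i)-z(n,i)=\lambda_i(r_i+uc_i-d_n)\quad(0\le n<N,\ 1\le i\le m), \tag{2.10}$$

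$$g=\mu_nd_{n-1}+\sum_iw(n,i)\quad(0\le n\le N). \tag{2.11}$$

Suppose that (2.3) is feasible. The feasible region of the LP is then nonempty and bounded, so both LPs have optimal solutions. Fix **any** optimal dual solution and set

$$r'_i=r_i+uc_i,\qquad i=1,\dots,m.$$

The number $u\ge0$ is the Lagrange multiplier denoted by $\bar u_1$ in [2].

**Theorem 2.1.** *Let $\phi$ be an optimal policy for (2.3). Then $P^\phi_n>0$ for $n=0,\dots,N$,*

$$0<d_0<d_1<\dots<d_{N-1}<\max_ir'_i, \tag{2.12}$$

*and, for $n=0,\dots,N-1$ and all $i$,*

$$\phi(n,i)=1\ \text{ if } r'_i>d_n,\qquad \phi(n,i)=0\ \text{ if } r'_i<d_n. \tag{2.13}$$

The last sentence of the next theorem is Theorem 2.3 of [2].

**Theorem 2.2.** *Every optimal policy for (2.3) has thresholds $M_1,\dots,M_m\in[-1,N-1]$. They satisfy $M_i\ge M_j$ whenever $r'_i>r'_j$, and $M_i=N-1$ whenever $r'_i=\max_jr'_j$. In particular, every 1-randomized optimal policy is a randomized trunk reservation policy consistent with $r'$.*

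We also recover the existence statement [2, Corollary 2.2].

**Corollary 2.1.** *If (2.3) is feasible, then some randomized trunk reservation policy consistent with $r'$ is optimal.*

## 3. Justification of the linear program

*Proof of Lemma 2.1.* (i) Each pair $(x^\phi,P^\phi)$ satisfies (2.6)–(2.8), by (2.1). Conversely, let $(x,P)$ satisfy (2.6)–(2.8). Define $\phi(n,i)=x(n,i)/P_n$ if $P_n>0$, and $\phi(n,i)=0$ otherwise. By (2.8), $\phi$ is a policy and $x(n,i)=\phi(n,i)P_n$. Hence, $P$ solves (2.1), and $(x,P)=(x^\phi,P^\phi)$. The assertion about optimality now follows from (2.2).

(ii) If $P^\phi_0$ were $0$, the recursion in (2.1) would make every $P^\phi_n$ vanish. Next, let $k$ be the largest state with $P^\phi_k>0$. Nobody is admitted in state $k$, since either $k=N$ or $P^\phi_{k+1}=0$. Thus, $\sum_{n<N}x^\phi(n,i)\le1-P^\phi_k<1$ for each $i$, and (2.2) gives the bound on $W(\phi)$. ∎

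## 4. Structure of optimal policies

*Proof of Theorem 2.1.* Write $(x,P)=(x^\phi,P^\phi)$. This pair is optimal for the LP by Lemma 2.1(i). Define

$$H(t)=\sum_i\lambda_i(r'_i-t)^+,\qquad d_N=\max_ir'_i .$$

The function $H$ is nonnegative and nonincreasing, and $H(d_N)=0$.

*Complementary slackness.* Let $n<N$. Since $w,z\ge0$, equation (2.10) gives

$$w(n,i)\ge\lambda_i(r'_i-d_n)^+,\qquad z(n,i)\ge\lambda_i(d_n-r'_i)^+,$$

and both are equalities if $w(n,i)$ or $z(n,i)$ is $0$. Suppose that $P_n>0$. By complementary slackness, $w(n,i)>0$ forces $\phi(n,i)=1$, and $z(n,i)>0$ forces $\phi(n,i)=0$. Therefore, (2.13) holds at this $n$. Moreover, $w(n,i)$ and $z(n,i)$ cannot both be positive, so the two bounds are equalities. Substituting into (2.11), we obtain

$$H(d_n)\le g-\mu_nd_{n-1}\quad(0\le n\le N),\qquad\text{with equality if }P_n>0. \tag{4.1}$$

For $n=N$, both sides are $0$.

*Induction.* We claim that, for $n=0,\dots,N$,

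$$P_n>0\quad\text{and}\quad d_n>d_{n-1}\ge0. \tag{4.2}$$

The two LPs have the same optimal value, and $G\ge C(\phi)\ge0$. Hence, by (4.1) and Lemma 2.1(ii),

$$H(d_0)\le g=W(\phi)+u\sum_i\lambda_ic_i-uG<\sum_i\lambda_ir'_i=H(0).$$

Thus, $d_0>0=d_{-1}$. As $P_0>0$, the claim holds for $n=0$.

Assume (4.2) for some $n<N$. Then $\mu_{n+1}d_n>\mu_{n+1}d_{n-1}\ge\mu_nd_{n-1}$. Using (4.1) as an equality at $n$ and as an inequality at $n+1$, we find that

$$H(d_n)=g-\mu_nd_{n-1}>g-\mu_{n+1}d_n\ge H(d_{n+1})\ge0. \tag{4.3}$$

Since $H$ is nonincreasing, $d_{n+1}>d_n$. Since $H(d_n)>0$, some type $i$ has $r'_i>d_n$. We know that (2.13) holds at $n$, because $P_n>0$. So $\phi(n,i)=1$, and (2.1) yields $P_{n+1}>0$. This proves (4.2) for $n+1$.

Claim (4.2) contains (2.12) and the positivity of every $P_n$. Consequently, (2.13) holds for every $n<N$. ∎

*Proof of Theorem 2.2.* Let $\phi$ be optimal, and fix a type $i$. By (2.12) and (2.13), the sequence $\phi(0,i),\dots,\phi(N-1,i)$ consists of ones (where $d_n<r'_i$), then at most one further entry (where $d_n=r'_i$), and then zeros. Any of these three parts may be empty. Hence, (1.1) holds with

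$$M_i=\sum_{n<N}\phi(n,i)-1 .$$

If $r'_i=\max_jr'_j$, then every entry is $1$ by (2.12), so $M_i=N-1$.

Let $r'_i>r'_j$. If $\phi(n,j)>0$, then $d_n\le r'_j<r'_i$, and so $\phi(n,i)=1$. Thus, $\phi(n,i)\ge\phi(n,j)$ for all $n$, and $M_i\ge M_j$.

Finally, $M_i$ can be fractional only if some $\phi(n,i)$ is. A 1-randomized policy therefore has at most one fractional threshold. ∎

*Proof of Corollary 2.1.* We use the standard count of tight constraints; compare [13] and [2, Section 4]. Take an optimal vertex of the LP. By Lemma 2.1, it equals $(x^\phi,P^\phi)$ for an optimal policy $\phi$. There are $mN+N+1$ variables, and (2.5)–(2.7) comprise $N+2$ constraints. Hence, at least $mN-1$ of the inequalities (2.8) are tight. Since every $P^\phi_n$ is positive, a pair $(n,i)$ supplies one tight inequality if $\phi(n,i)\in\{0,1\}$, and none otherwise. So $\phi$ is 1-randomized, and Theorem 2.2 applies. ∎

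**Remark 4.1.** The same proofs cover a feasible problem with $K$ constraints, having penalties $c_i^k\ge0$ and bounds $G_k$, $k=1,\dots,K$. One replaces $uc_i$ by $\sum_ku_kc^k_i$ and $uG$ by $\sum_ku_kG_k$. Every optimal policy then has thresholds ordered by $r'_i=r_i+\sum_ku_kc_i^k$, and the count above gives a $K$-randomized optimal policy. One of its thresholds is $N-1$, so at most $\min\{K,m-1\}$ are fractional. This is the structure obtained in [3].

The following example shows why thresholds below $0$ must be allowed.

**Example 4.1.** Let $N=1$, $m=2$, $\lambda_1=\lambda_2=\mu_1=1$, $r_1=3$, $r_2=1$, $c_1=c_2=0$, and $G=1$. Every policy is feasible. With $a=\phi(0,1)$ and $b=\phi(0,2)$,

$$W(\phi)=\frac{3a+b}{1+a+b}=\frac32-\frac{3(1-a)+b}{2(1+a+b)} .$$

The unique optimal policy has $a=1$ and $b=0$, that is, $(M_1,M_2)=(0,-1)$. The range $0\le M_i\le N-1$ would permit only $a=b=1$, which earns $4/3<3/2$.

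## Appendix A. Linear programming duality

We use the following standard facts [14, Chapters 7 and 8]. Consider the pair of LPs

$$\max\{a^\top y:\ Ay\le b,\ Ey=e\},\qquad \min\{b^\top p+e^\top q:\ A^\top p+E^\top q=a,\ p\ge0\},$$

where $y\in\mathbb R^s$, and suppose that the first has a nonempty, bounded feasible region.

(i) *Strong duality.* Both LPs have optimal solutions, and their optimal values coincide.

(ii) *Complementary slackness.* If $y$ and $(p,q)$ are any optimal solutions and $p_j>0$, then $(Ay)_j=b_j$.

(iii) *Vertices.* The first LP attains its maximum at a vertex of its feasible region. At a vertex, at least $s$ of the constraints, counting the equations, hold with equality.

Fact (iii) is needed only for the existence statements in Corollary 2.1 and Remark 4.1.
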